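\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PTR}{PT\R^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vol}{\mathcal{V}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Image completion by sub-Riemannian minimal surfaces:\\ a sharp threshold for circular holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider image completion in the cortical model of Petitot, Citti and Sarti. The level lines of an image are lifted to the bundle of directions $\PTR$, and the missing part is replaced by a surface of least sub-Riemannian area. We ask when this surface is again the lift of an image.

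For a circular hole of radius $R$ we find the exact threshold. Suppose that, along the boundary, the direction of the level lines has winding number zero and turns counterclockwise at a rate less than $1/R$. Then the minimizer among two-sided surfaces over the hole is unique and smooth up to the boundary. It is the lift of an image whose level lines are explicit circular arcs. If the winding number is not zero, or if the rate exceeds $1/R$ somewhere, then no minimizer is the lift of a Morse function attaining the boundary directions continuously. On small holes, minimizers can have three or more sheets at rates arbitrarily close to the threshold. Both criteria extend, with two different bounds, to smooth convex holes with positively curved boundary.

Finally, under the sufficient condition, we prove that alternating hypoelliptic diffusion for a time $h$ with thresholding computes the minimizer from any bounded initial filling. After $n$ steps the uniform error is $O(e^{-\omega nh}+h^\gamma)$, for some $\omega>0$ and every $\gamma<1/2$.
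\end{abstract}

\section{Introduction}

This paper is about the completion of images in the model of the primary visual cortex introduced by Petitot and Tondut \cite{PT} and developed by Citti and Sarti \cite{CS}. We start from the version studied by Boscain, Duplaix, Gauthier and Rossi \cite{BDGR}. Let a smooth grey-level image $f$ be known outside a bounded region $\Om\subset\R^2$, called the \emph{hole}. Three ingredients of the model concern us.

\begin{enumerate}
\item The image is represented by its \emph{lift}, the set of $(x,y,\theta)\in\PTR=\R^2\times\R/(\pi\Z)$ such that $\nabla f(x,y)\cdot(\cos\theta,\sin\theta)=0$. It is proved in \cite{BDGR} that Gaussian smoothing generically produces a Morse function, and that the lift of a Morse function is an embedded surface. This surface contains a M\"obius strip around each critical point.

\item The lift of a corrupted image stops at a closed curve over $\partial\Om$. Citti and Sarti proposed to span this curve by a surface of least sub-Riemannian area.

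\item The cortex is supposed to find this surface by repeating two operations: a short hypoelliptic diffusion, and a concentration of the result on a surface.
\end{enumerate}

The procedure completes the level lines only if the least area surface is the lift of some image. In Euclidean space the analogous question is settled by Rad\'o's theorem \cite{Rado}: a minimal disc whose boundary is a graph over a convex curve is itself a graph. In the cortical geometry, Hladky and Pauls \cite{HP} found that a smooth minimal spanning surface may not exist, may not be unique, or may have the wrong projection. These failures, and the difficulty of recovering a maximum or a minimum, are the objections to minimal surfaces raised in \cite{BDGR}.

Here we determine when the procedure works. Let $\theta_0(s)$ be the direction of the level lines along $\partial\Om$, as a function of counterclockwise arclength. Our results are listed below for a disc of radius $R$. In the text they are proved for smooth convex holes with positively curved boundary, with $1/R$ replaced by two explicit curvatures $k_-\le k_+$.

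\begin{enumerate}[A)]
\item If $\theta_0$ has winding number zero and $\theta_0'<1/R$, there is exactly one least area surface among two-sided surfaces over the hole. It is a graph, smooth up to the boundary, and it is the lift of an image. It does not depend on the relative weight of length and curvature. Among Lipschitz graphs it minimizes every convex curvature cost (Theorem \ref{t-main}). If the hole is small and $\theta_0$ oscillates by less than $\pi/2$, it is also the unique minimizer when one-sided surfaces are allowed (Proposition \ref{p-onesided}).

\item Conversely, suppose that the lift of a Morse function attains the boundary directions continuously and is stable for the area. Then this function has no critical point, $\theta_0$ has winding number zero, and $\theta_0'\le1/R$ (Theorem \ref{t-converse}). In particular, a least area surface never reconstructs a nondegenerate maximum, minimum or saddle.

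\item Under the condition in A), iterated hypoelliptic diffusion and thresholding converges to the least area surface. The convergence is uniform and exponentially fast, up to an error $O(h^\gamma)$ in the time step $h$, for any $\gamma<1/2$ (Theorem \ref{t-algo}).

\item The constant is also sharp for the property of being a graph. For every $\mu>1$ there are images without critical points, and small discs, for which $\max\theta_0'=\mu/R$ and every two-sided minimizer has at least three sheets over a set of positive measure (Theorem \ref{t-example}).
\end{enumerate}

The closest earlier work is \cite{HP}. It shows that smooth minimal surfaces are ruled by lifts of circles (see also \cite{CHMY}). For a disc, the inequality $\theta_0'<1/R$ already appears there: Theorem 1.1 of the arXiv version uses it to build a ruled spanning surface whose projection is the disc. This is the third of five increasingly strong requirements formulated in \cite[Section 5]{HP}. The last two ask that the surface be a graph and that it be unique. We obtain these two for the least area problem, prove that the ruled surface does minimize the area, and show that the inequality is necessary up to the case of equality.

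There are related results in the Heisenberg group. Young \cite{Young} characterized the area-minimizing graphical strips in a slab by a slope inequality. Monti and Vianello \cite{MV} solved the Plateau problem for intrinsic graphs under a smallness assumption, by calibrating a ruled surface. We use the calibration method in the form given in \cite{BSV}. General second variation formulas are due to Galli \cite{Galli}, and circular arcs arise for the same reason in a model of liquid crystals \cite{GSV}.

The thresholding scheme goes back to Merriman, Bence and Osher \cite{MBO}. Its convergence to mean curvature flow on bounded time intervals is studied in \cite{Evans} and, for graphs over Carnot groups, in \cite{CCS}. Viscosity solutions of the cortical flow are constructed in \cite{CFSS}. Our estimate holds for all times and identifies the final state. It does not use the theory of this flow.

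\begin{remark}
We do not treat the borderline case $\max\theta_0'=1/R$, nor the gap between $k_-$ and $k_+$ for non-circular holes. We reconstruct level lines; assigning grey levels to them is a separate step, as in \cite{CS,HP}. Finally, the scheme in C) uses the position of the hole and concentrates by thresholding. The algorithm of \cite{BDGR} is blind and takes a maximum on each fiber, and our theorem does not apply to it.
\end{remark}

Section \ref{s-model} sets up the variational problem, constructs its solution and proves A) and B). Section \ref{s-algo} describes the algorithm and proves C) and D). Appendix \ref{s-app} contains a short-time estimate for the diffusion.

\section{The mathematical model and the minimal surface}\label{s-model}

\subsection{The lift of an image and its area}

We write $z=x+iy$ and work on the covering $\R^2\times\R$ of $\PTR$, with the Lebesgue measure. Fix a weight $\beta>0$ and set
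\[
X_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad X_2=\partial_\theta,\qquad Y_1=X_1,\qquad Y_2=\beta X_2 .
\]
The sub-Riemannian structure is the one for which $Y_1,Y_2$ are orthonormal. We put
\[
\nabla_Hw=(Y_1w,Y_2w),\qquad \dv_H(\eta_1,\eta_2)=Y_1\eta_1+Y_2\eta_2,\qquad \Delta_H=Y_1^2+Y_2^2 .
\]
A measurable set $E$ has \emph{locally finite perimeter} if $\nabla_H\chi_E=-\nu_EP_E$ in the sense of distributions, where $P_E$ is a Radon measure and $|\nu_E|=1$; see \cite{GN}.

Let $\vartheta$ be a Lipschitz function of $z$. The integral curves of $e^{i\vartheta}$ have curvature
\[
\kappa_\vartheta=\cos\vartheta\,\partial_x\vartheta+\sin\vartheta\,\partial_y\vartheta .
\]
For the subgraph $E=\{\theta<\vartheta(z)\}$ and a Borel set $U$ of the plane we have
\begin{equation}\label{e-graph}
P_E(U\times\R)=\int_U\sqrt{\beta^2+\kappa_\vartheta^2}\,dx\,dy,\qquad
\nu_E=\frac{(-\kappa_\vartheta,\beta)}{\sqrt{\beta^2+\kappa_\vartheta^2}} .
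\end{equation}
Away from critical points, the lift of an image $u$ is the graph of the direction $\theta_u$ of its level lines, and its area is given by \eqref{e-graph}.

Throughout the paper, $\Om$ is a bounded convex open set whose boundary is smooth and has positive curvature. We parametrize $\partial\Om$ counterclockwise by arclength, as $p(s)$ with period $L$. We write $p'(s)=e^{i\tau(s)}$, so that $\tau(s+L)=\tau(s)+2\pi$.

The image $f$ is assumed smooth and without critical points on a collar $\Om'\setminus\Om$, where $\Om'$ is a convex open neighborhood of $\Ob$. Let $\theta_0(s)$ be a continuous determination of $\theta_f(p(s))$. The \emph{winding number} is $(\theta_0(s+L)-\theta_0(s))/2\pi$. When it is zero, we regard $\theta_f$ as a real function on the collar which extends $\theta_0$.

\begin{Definition}
Assume that the winding number is zero. A \emph{filling} is a set $E\subset\Om'\times\R$ of locally finite perimeter which equals $\{\theta<\theta_f\}$ over the collar, and which over $\Om$ agrees with $\{\theta<0\}$ for large $|\theta|$. Its \emph{area} is $\Ar(E)=P_E(\Ob\times\R)$. Fillings that differ by a null set are identified.
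\end{Definition}

Boundaries of fillings are what we call two-sided surfaces over the hole. They may have any topology, any number of sheets, and parts lying in the wall $\partial\Om\times\R$.

\begin{Definition}
A \emph{regular completion} is a Morse function $u\in C^\infty(\Om)$, with finitely many critical points, such that $\theta_u$ extends continuously to $\partial\Om$ with the values $\theta_0$ modulo $\pi$. It is \emph{stable} if, for every $\phi\in C_c^\infty(\{\nabla u\ne0\})$, the area of the graph of $\theta_u+\eps\phi$ over the support of $\phi$ has a local minimum at $\eps=0$.
\end{Definition}

This definition makes sense for every winding number. A regular completion whose lift minimizes the area, among two-sided or among one-sided surfaces, is stable.

\subsection{The turning condition}

For $z\in\Ob\setminus\{p(s)\}$ define
\[
k(s,z)=2\,\partial_s\arg\big(p(s)-z\big)=2\operatorname{Im}\frac{p'(s)}{p(s)-z}>0 .
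\]
This is the curvature of the circle through $z$ that is tangent to $\partial\Om$ at $p(s)$. The function $k(s,p(t))$ extends continuously to $t=s$, with value $\tau'(s)$. Hence
\[
k_-(s)=\min_tk(s,p(t)),\qquad k_+(s)=\max_tk(s,p(t))
\]
are continuous, and $0<k_-\le\tau'\le k_+$. They are the curvatures of the smallest disc containing $\Om$ and of the largest disc contained in $\Om$, among discs tangent to $\partial\Om$ at $p(s)$. \emph{For a disc of radius $R$ we have $k_-=k_+=1/R$.} Since $k(s,\cdot)$ decreases along the rays from $p(s)$ into $\Om$,
\begin{equation}\label{e-kin}
k(s,z)>k_-(s)\qquad\text{for } z\in\Om .
\end{equation}
Our main hypothesis is the following.

\begin{description}
\item[{[T]}] The winding number is zero, and $\theta_0'(s)<k_-(s)$ for every $s$.
\end{description}

\begin{Theorem}\label{t-main}
Assume {\bf [T]}. There is $\theta_*\in C^\infty(\Ob)$, independent of $\beta$ and equal to $\theta_0$ on $\partial\Om$, with the following properties.
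\begin{enumerate}
\item It is the direction of the level lines of a regular completion without critical points. These level lines are circular arcs or segments.
\item For every $\beta>0$, the filling $E_*$ that equals $\{\theta<\theta_*\}$ over $\Om$ is the unique filling of least area.
\item For every convex $F:\R\to\R$ and every Lipschitz $\vartheta:\Ob\to\R$ with boundary values $\theta_0$,
\[
\int_\Om F(\kappa_{\theta_*})\,dx\,dy\le\int_\Om F(\kappa_\vartheta)\,dx\,dy .
\]
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t-converse}
Suppose that, for some $\beta>0$, there is a stable regular completion $u$. Then $u$ has no critical point, the winding number is zero, and $\theta_0'(s)\le k_+(s)$ for every $s$.
\end{Theorem}

\begin{remark}
We have $|\theta_0'|\le\|D^2f\|/|\nabla f|$. So {\bf [T]} holds for a disc of radius $R$ as soon as $R\|D^2f\|<|\nabla f|$ on its boundary. For a Morse image this covers all small discs centered at a regular point. A hole containing exactly one critical point has winding number $\pm1$, and therefore has no stable regular completion.
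\end{remark}

Both proofs use one elementary formula. Suppose that a circular arc of signed curvature $\kappa$ arrives at $p(s)$ with direction $\theta$, and put $\alpha=\tau(s)-\theta$. Let $z$ be the point of the arc at length $\ell$ before $p(s)$, with $|\kappa|\ell<2\pi$. Then $p(s)-z=(2/\kappa)\sin(\kappa\ell/2)\,e^{i(\theta-\kappa\ell/2)}$, and so
\begin{equation}\label{e-key}
k(s,z)=\kappa\cos\alpha+\kappa\cot(\kappa\ell/2)\,\sin\alpha .
\end{equation}
Segments count as arcs, and formulas are extended to $\kappa=0$ by continuity. If the arc is leaving $\Om$ transversally, then $\sin\alpha>0$ and \eqref{e-key} is strictly decreasing in $\ell$.

\subsection{A field of circular arcs}\label{s-field}

In this section we assume {\bf [T]}. The hypothesis does not change when a constant is added to $\theta_0$. We use this to treat all the data $\theta_0+c$ together, and obtain a family of lifted arcs that fills $\Om\times\R$.

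Let $D=\{(a,b):a<b<a+L\}$. Let $A(a,b)$ be the determination of $\arg(p(b)-p(a))$ in $(\tau(a),\tau(a)+\pi)$. It extends continuously to $\overline D$ and satisfies
\[
A(a,a)=\tau(a),\quad A(b,a+L)=A(a,b)+\pi,\quad
\partial_aA=\tfrac12k(a,p(b)),\quad \partial_bA=\tfrac12k(b,p(a)).
\]
Set
\[
\delta(a,b)=\frac{\theta_0(b)-\theta_0(a)}2,\qquad c(a,b)=A(a,b)-\frac{\theta_0(a)+\theta_0(b)}2 .
\]
By {\bf [T]},
\begin{equation}\label{e-cmono}
\partial_ac>0,\qquad\partial_bc>0 .
\end{equation}
Hence, on $D$, we have $c(a,a)<c(a,b)<c(a,a+L)$ and $c(b-L,b)<c(a,b)<c(b,b)$. Since $A-\delta=c+\theta_0(a)$ and $A+\delta=c+\theta_0(b)$, these inequalities read
\begin{equation}\label{e-angles}
\tau(a)<A-\delta<\tau(a)+\pi,\qquad\tau(b)-\pi<A+\delta<\tau(b).
\end{equation}
In particular $|\delta|<\pi$.

Let $\Gamma_{ab}$ be the open circular arc from $p(a)$ to $p(b)$ whose direction turns from $A-\delta$ to $A+\delta$. Its curvature is $\kappa=2\sin\delta/|p(b)-p(a)|$. Its lift to $\R^2\times\R$ is called the \emph{rule} $(a,b)$. It goes from $(p(a),\theta_0(a)+c)$ to $(p(b),\theta_0(b)+c)$. We denote by $\xi$ the signed planar arclength along it, measured from its midpoint.

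The rule $(b,a+L)$ is the rule $(a,b)$ reversed and shifted by $\pi$ in $\theta$. Closed rules depend continuously on $(a,b)\in\overline D$. For $b=a$ and $b=a+L$ they reduce to the points $(p(a),\tau(a))$ and $(p(a),\tau(a)+\pi)$.

\begin{Proposition}\label{p-field}
Assume {\bf [T]}. The rules lie in $\Om\times\R$ and reach its boundary transversally. Each point of $\Om\times\R$ belongs to exactly one rule, which depends smoothly on the point.

Denote by $C,\kappa,\xi$ the functions on $\Om\times\R$ given by the values of $c,\kappa,\xi$ on this rule. They extend smoothly to $\Ob\times\R$. The functions $C-\theta$, $\kappa$, $\xi$ are $2\pi$-periodic in $\theta$, and $C=\theta-\theta_0$ on $\partial\Om\times\R$. With $V=X_1+\kappa X_2$, we have on $\Ob\times\R$
\begin{equation}\label{e-field}
VC=0,\qquad V\kappa=0,\qquad V\xi=1,\qquad\partial_\theta C>0 .
\end{equation}
\end{Proposition}

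\begin{proof}
By the inscribed angle theorem, $z\in\Gamma_{ab}$ if and only if
\begin{equation}\label{e-inscribed}
\arg(p(b)-z)-\arg(z-p(a))=\delta\pmod{2\pi}.
\end{equation}
The direction of the arc at such a point is $\arg(z-p(a))+\arg(p(b)-z)-A$ modulo $2\pi$.

\medskip\noindent\emph{The arcs stay in $\Om$.}
Take $z=p(m)$ with $a<m<b$. The left side of \eqref{e-inscribed} is $A(m,b)-A(a,m)$. This is less than $\pi$, because $A(m,b)<A(m,a+L)=A(a,m)+\pi$. By \eqref{e-angles},
\[
A(m,b)-A(a,m)=\big(A(m,b)-\tau(m)\big)+\big(\tau(m)-A(a,m)\big)>\delta(m,b)+\delta(a,m)=\delta(a,b).
\]
Since $\delta>-\pi$, equation \eqref{e-inscribed} fails. The same argument for the reversed arc excludes $b<m<a+L$. By \eqref{e-angles} the arc enters $\Om$ transversally at $p(a)$ and leaves it transversally at $p(b)$. So $\Gamma_{ab}\subset\Om$.

\medskip\noindent\emph{One rule through each point.}
Fix $z\in\Om$, and let $\varphi(s)$ be the determination of $\arg(p(s)-z)$ in $(\tau(s)-\pi,\tau(s))$. The left side of \eqref{e-inscribed} is $\varphi(b)-\varphi(a)-\pi\in(-\pi,\pi)$. Therefore $z\in\Gamma_{ab}$ if and only if
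\begin{equation}\label{e-bisect}
\int_a^b\big(k(s,z)-\theta_0'(s)\big)\,ds=2\pi .
\end{equation}
The integrand is positive by \eqref{e-kin}, and its integral over a period is $4\pi$. So for each $a\in\R$ there is exactly one solution $b=b(z,a)\in(a,a+L)$. It is smooth, and $\partial_ab>0$.

The rule $(a,b)$ passes over $z$ at the height
\[
\Theta=\varphi(a)+\pi+\varphi(b)-A(a,b).
\]
To check the determination, let $z$ tend to $p(a)$ along the arc: the right side tends to $A-\delta$. At fixed $z$,
\[
2\frac{d\Theta}{da}=\big(k(a,z)-k(a,p(b))\big)+\big(k(b,z)-k(b,p(a))\big)\,\partial_ab .
\]
The second bracket is positive because \eqref{e-key} decreases in $\ell$. The first is positive for the same reason, applied to the reversed arc. Moreover $\Theta$ increases by $2\pi$ when $a$ increases by $L$. Thus $a\mapsto\Theta$ is a diffeomorphism of $\R$.

It follows that each $(z,\theta)$ lies on exactly one rule. The parameters $a$ and $b$ are smooth in $(z,\theta)$, with positive $\theta$-derivatives. Then \eqref{e-cmono} gives $\partial_\theta C>0$ in $\Om\times\R$. Periodicity is clear, and the other identities in \eqref{e-field} hold because $V$ is the velocity of the rules.

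\medskip\noindent\emph{Smoothness at the boundary.}
Let $q_0=(p(s),\theta)$ be a boundary point. By the symmetry $\theta\mapsto\theta+\pi$ we may assume $\tau(s)\le\theta<\tau(s)+\pi$. As $b$ goes from $s$ to $s+L$, the initial height $c(s,b)+\theta_0(s)$ increases strictly from $\tau(s)$ to $\tau(s)+\pi$. Together with \eqref{e-angles}, this shows that $q_0$ belongs to exactly one closed rule. This rule has parameters $(s,b_0)$ with $s\le b_0<s+L$, and $q_0$ is its initial point.

On any rule the height differs from $\tau(a)$ by at most $2\pi$, so $(a,b)$ stays bounded near $q_0$. By compactness, $(a,b)\to(s,b_0)$ when a point of $\Om\times\R$ tends to $q_0$. It remains to see that the parameters give a chart at $q_0$, once the arcs are continued along their circles.

Suppose $b_0>s$. By \eqref{e-cmono}, the initial point $(p(a),c+\theta_0(a))$ defines a local diffeomorphism from $D$ to $\partial\Om\times\R$. The rules are transversal to this surface. Hence $(a,b,\xi)$ is a chart at $q_0$.

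Suppose $b_0=s$. Near the diagonal, $A=\arg\frac{p(b)-p(a)}{b-a}$ is smooth and symmetric in $(a,b)$. So are $c$, the curvature $\kappa=2e^{iA}\sin\delta/(p(b)-p(a))$, and the midpoint of the arc,
\[
z_0=\tfrac12\big(p(a)+p(b)\big)-\tfrac i2\big(p(b)-p(a)\big)\tan(\delta/2).
\]
The direction of the arc at $z_0$ is $A$. By Whitney's theorem \cite{Whitney}, a smooth function that is even in one variable is a smooth function of its square. Thus $A,c,\kappa,z_0$ are smooth functions of $m=(a+b)/2$ and $r=(b-a)^2/4$, and extend to small $r<0$. At $r=0$,
\[
z_0=p(m),\qquad A=\tau(m),\qquad\kappa=\theta_0'(m),\qquad
\partial_rz_0=\tfrac i2e^{i\tau(m)}\big(\tau'(m)-\theta_0'(m)\big).
\]
Consider the point of the lifted circle with parameters $(m,r,\xi)$. At $r=\xi=0$, its derivatives in $\xi$ and $m$ are $X_1+\theta_0'X_2$ and $X_1+\tau'X_2$. Since $\theta_0'<\tau'$, they span the same plane as $X_1,X_2$, and the derivative in $r$ is transversal to this plane. Hence $(m,r,\xi)$ is a chart at $q_0$.

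In both cases $c,\kappa,\xi$ are smooth in the chart, which gives the extension. At the ends of the rules $C=\theta-\theta_0$, so $\partial_\theta C=1$ on the boundary.
\end{proof}

\begin{remark}
For a disc, $A=(\tau(a)+\tau(b))/2$. The equation $c=0$ then pairs the boundary points at which $\tau-\theta_0$ takes opposite values. Moreover $k(s,z)-1/R$ is $2\pi$ times the Poisson kernel. So by \eqref{e-bisect}, each $\Gamma_{ab}$ is a level line of the harmonic measure of the boundary arc $p([a,b])$.
\end{remark}

\subsection{Minimality and uniqueness}

\begin{proof}[Proof of Theorem \ref{t-main}]
By Proposition \ref{p-field}, the set $\{C=0\}$ is the graph of a function $\theta_*\in C^\infty(\Ob)$ with boundary values $\theta_0$. Over $\Om$ it is the union of the rules with $c(a,b)=0$. Hence $\kappa_{\theta_*}(z)=\kappa(z,\theta_*(z))$.

The functions $a,b,\xi$ are coordinates on $\Om\times\R$. By \eqref{e-cmono}, $b-a$ is a regular parameter on the curve $\{c=0\}$. Therefore $u(z)=(b-a)(z,\theta_*(z))$ is smooth, has no critical point in $\Om$, and is constant on the arcs. This proves 1.

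For any $F\in C^2(\R)$, consider on $\Ob\times\R$ the vector field
\begin{equation}\label{e-calib}
-F'(\kappa)X_1+\big(F(\kappa)-\kappa F'(\kappa)\big)X_2 .
\end{equation}
Its divergence is $-F''(\kappa)\,V\kappa=0$. So its upward flux is the same through all Lipschitz graphs with boundary values $\theta_0$. Through the graph of $\vartheta$ this flux is
\[
\int_\Om\Big(F(\kappa)+F'(\kappa)(\kappa_\vartheta-\kappa)\Big)\,dx\,dy,\qquad\kappa=\kappa(z,\vartheta(z)).
\]
For convex $F$ this is at most $\int_\Om F(\kappa_\vartheta)$, with equality when $\vartheta=\theta_*$. Approximating a general convex $F$ locally uniformly gives 3.

To prove 2, take $F(\kappa)=\sqrt{\beta^2+\kappa^2}$. The field \eqref{e-calib} becomes $\eta_1Y_1+\eta_2Y_2$, where
\begin{equation}\label{e-eta}
\eta=\frac{(-\kappa,\beta)}{\sqrt{\beta^2+\kappa^2}},\qquad|\eta|=1,\qquad\dv_H\eta=0\quad\text{on }\Ob\times\R .
\end{equation}
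Extend $\kappa$, and with it $\eta$ and $V$, smoothly to $\Om'\times\R$. The set $E_*$ is the subgraph of a locally Lipschitz function on $\Om'$. By \eqref{e-graph}, $\nu_{E_*}=\eta$ holds $P_{E_*}$-almost everywhere on $\Ob\times\R$.

Let $E$ be any filling, and put $v=\chi_E-\chi_{E_*}$. This function has compact support contained in $\Ob\times\R$. Hence $\int\eta\cdot\nabla_Hv=-\int v\dv_H\eta=0$, that is,
\[
\int_{\Ob\times\R}\eta\cdot\nu_E\,dP_E=\Ar(E_*).
\]
Consequently
\[
\Ar(E)-\Ar(E_*)=\frac12\int_{\Ob\times\R}|\nu_E-\eta|^2\,dP_E\ge0 .
\]
Suppose that equality holds. The field $V=Y_1+(\kappa/\beta)Y_2$ is orthogonal to $\eta$, so the measures $V\chi_E$ and $V\chi_{E_*}$ both vanish on $\Ob\times\R$. Thus $Vv=0$ in all of $\Om'\times\R$, and $v$ is invariant under the local flow of $V$. Every trajectory of $V$ that starts in $\Om\times\R$ is a rule. It crosses the boundary transversally and enters the region where $v=0$. Hence $v=0$ almost everywhere.
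\end{proof}

\subsubsection{Two-sided vs.\ one-sided surfaces}

The lift of a Morse function with critical points contains M\"obius strips, and so it is not described by a filling. To include such surfaces, call \emph{unoriented filling} a set $W\subset\Om'\times\R$ of locally finite perimeter such that
\begin{itemize}
\item the shift $\theta\mapsto\theta+\pi$ exchanges $W$ and its complement, up to null sets;
\item $W=\{\sin(\theta-\theta_f)<0\}$ over the collar.
\end{itemize}
Its boundary descends to $\PTR$, and its area is $P_W(\Ob\times[0,\pi))$. For example, if a Morse function $u$ extends $f$, then one of the sets $\{\pm X_1u<0\}$ is an unoriented filling, bounded by the lift of $u$.

\begin{Proposition}\label{p-onesided}
There is a universal constant $a_0>0$ with the following property. Assume {\bf [T]}, $\max\theta_0-\min\theta_0<\pi/2$ and $\beta^2|\Om|\le a_0$. Then $W_*=\{\sin(\theta-\theta_*)<0\}$, extended by the data over the collar, is the unique unoriented filling of least area.
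\end{Proposition}

\begin{proof}
After the dilation $z\mapsto\beta z$, a rotation, and a shrinking of the collar, we may assume $\beta=1$ and $|\theta_f|<\pi/4$. The area of $W_*$ is $\Ar(E_*)$.

Let $W$ be an unoriented filling. For $0<t<\pi/4$ put $S_t=\{|\theta-\pi/2|<t\}$ and $\Vol(t)=|W\cap S_t|$. The set $W\cap S_t$ lies over $\Om$, so $\Vol(t)\le\pi|\Om|/2$. For almost every $t$, its total perimeter is $P_W(S_t)+\Vol'(t)$.

In the coordinate $w=\cot\theta$ we have $X_1=\sin\theta\,(\partial_y+w\partial_x)$ and $X_2=-(1+w^2)\partial_w$. So in $S_{\pi/4}$, volume and perimeter are comparable, with universal constants, to those of the Heisenberg group. There Pansu's inequality \cite{Pansu} bounds the power $3/4$ of the volume of a bounded set by a constant times its perimeter. Hence
\[
\Vol(t)^{3/4}\le K\big(P_W(S_t)+\Vol'(t)\big)
\]
with $K$ universal.

Suppose first that $\Vol(t)=0$ for some $t$. Then $W$ is empty near $\theta=\pi/2$ and full near $\theta=-\pi/2$. The set $(W\cap\{|\theta|<\pi/2\})\cup\{\theta\le-\pi/2\}$ is a filling with the same area as $W$. By Theorem \ref{t-main}, this area is at least $\Ar(E_*)$, with equality only if $W=W_*$.

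Suppose now that $\Vol(t)>0$ for every $t$. If $P_W(S_t)\le\Vol'(t)$ held almost everywhere, we would get $(\Vol^{1/4})'\ge1/(8K)$ on $(0,\pi/4)$. This contradicts the bound on $\Vol$ when $a_0$ is small. So $P_W(S_t)>\Vol'(t)$ on a set of $t$ of positive measure. For such a $t$, remove $W\cap S_t$ from $W$, and make the corresponding change in each $\pi$-translate of $S_t$. For almost every such $t$ the area changes by $\Vol'(t)-P_W(S_t)<0$. The new set falls under the first case, so the area of $W$ is strictly larger than $\Ar(E_*)$.
\end{proof}

\subsection{Necessity of the turning condition}

\begin{proof}[Proof of Theorem \ref{t-converse}]
On $\{\nabla u\ne0\}$ let $\nv=\nabla u/|\nabla u|=(-\sin\theta,\cos\theta)$ and $\tv=(\cos\theta,\sin\theta)$. The curvature of the level lines is $\kappa=-\dv\nv$. When $\theta$ is replaced by $\theta+\eps\phi$, it becomes
\[
\kappa+\eps\dv(\phi\tv)+\tfrac{\eps^2}2\dv(\phi^2\nv)+O(\eps^3).
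\]
Let $F(\kappa)=\sqrt{\beta^2+\kappa^2}$. The first variation of the area vanishes, which gives $\tv\cdot\nabla F'(\kappa)=0$. So the level lines are circular arcs. The second variation gives
\begin{equation}\label{e-second}
\int F''(\kappa)\Big[\big(\dv(\phi\tv)\big)^2-\phi^2\,\nv\cdot\nabla\kappa\Big]\,dx\,dy\ge0 .
\end{equation}

\medskip\noindent\emph{The Jacobi equation.}
Let $z(t,\lambda)$ be the flow of $\tv$ for time $t$, started from a short transversal curve parametrized by $\lambda$. Write $\partial_\lambda z=I\tv+J\nv$, and orient the transversal so that $J>0$. Comparing mixed derivatives gives $\partial_tI=\kappa J$ and $\partial_\lambda\theta=\partial_tJ+\kappa I$. Using dots for $t$-derivatives, we deduce
\begin{equation}\label{e-J}
\nv\cdot\nabla\theta=\dv\tv=\dot J/J,\qquad
J\,\nv\cdot\nabla\kappa=\partial_\lambda\kappa=\ddot J+\kappa^2J .
\end{equation}
Both $\kappa$ and $\partial_\lambda\kappa$ are independent of $t$, and the area element is $J\,dt\,d\lambda$.

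Fix an open $t$-interval on which the level line $\lambda=\lambda_0$ is embedded. In \eqref{e-second} take $\phi=g(t)\zeta(\lambda)/J$, and let $\zeta^2$ concentrate at $\lambda_0$. We obtain
\[
\int\Big(\frac{\dot g^2}J-\frac{\partial_\lambda\kappa}{J^2}\,g^2\Big)\,dt\ge0
\]
for all smooth $g$ with compact support in the interval. By Jacobi's necessary condition, no nonzero solution of
\begin{equation}\label{e-jacobi}
J\ddot g-\dot J\dot g+(\partial_\lambda\kappa)\,g=0
\end{equation}
vanishes at two points of the interval.

This equation can be solved explicitly. Given $t_0$, put
\[
G(t)=\frac{1-\cos\kappa(t-t_0)}{\kappa^2},\qquad g=\dot GJ-G\dot J=J^2\,\frac d{dt}\Big(\frac GJ\Big).
\]
From $\ddot G+\kappa^2G=1$ and \eqref{e-J} we get $\dot g=J-(\partial_\lambda\kappa)G$, and \eqref{e-jacobi} follows. Also $g(t_0)=0$ and $\dot g(t_0)=J(t_0)>0$. Hence $g(t)>0$ for $t>t_0$, as long as the level line is embedded on $[t_0,t]$. Equivalently,
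\begin{equation}\label{e-riccati}
\frac{\dot J(t)}{J(t)}<\kappa\cot\frac{\kappa(t-t_0)}2 .
\end{equation}

\medskip\noindent\emph{There are no critical points.}
No level line in $\{\nabla u\ne0\}$ is a full circle. Otherwise $G/J$ would vanish at $t_0$ and at $t_0+2\pi/|\kappa|$, and $g$ would vanish strictly in between.

Suppose that $u$ has a critical point. Choose Euclidean coordinates centered there in which $u=u(0)+(\lambda_1x^2+\lambda_2y^2)/2+O(|z|^3)$, with $\lambda_1\lambda_2\ne0$. As $x\to0$, the level line through $(x,0)$ has $|\kappa|\sim|\lambda_2/(\lambda_1x)|$. It therefore lies on a small circle near the origin. It stays away from the critical point, because $u(x,0)\ne u(0)$. So it is the full circle, a contradiction.

Thus $\theta_u$ is a continuous field of directions on $\Ob$, and the winding number is zero. Each level line is an open arc with both ends on $\partial\Om$.

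\medskip\noindent\emph{The boundary inequality.}
Let $s_0$ be a parameter at which $\theta_0$ is transversal to $\partial\Om$. Replacing $u$ by $-u$ if necessary, assume that $\tv$ points outwards near $p(s_0)$. For small $\eps$, start the flow from the transversal
\[
z(0,\lambda)=p(\lambda)+i\eps^2p'(\lambda),\qquad|\lambda-s_0|\le\eps .
\]
Since $\tv$ is continuous up to the boundary, the level line from $z(0,\lambda)$ reaches $\partial\Om$ transversally. It does so at a time $t_1(\lambda)$ and at a point $p(S(\lambda))$, with $S(\lambda)=\lambda+O(\eps^2)$.

Continue $z(t,\lambda)$ and $\theta(t,\lambda)$ along the circles for all $t$. They are smooth in $(t,\lambda)$, so $t_1$ and $S$ are smooth by transversality. Since $S$ is not constant, we can fix $\lambda$ with $S'(\lambda)\ne0$. Let $\alpha\in(0,\pi)$ be the angle from $\tv$ to $p'(S)$ at the exit point. Differentiating $p(S(\lambda))=z(t_1(\lambda),\lambda)$ gives $J(t_1)=S'\sin\alpha\ne0$.

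The continued circles therefore foliate a neighborhood of $p(S)$, and \eqref{e-J} holds there. Their direction along $\partial\Om$ is $\theta_0$. We let $t\to t_1$ in \eqref{e-riccati} and use \eqref{e-key}. For every earlier point $z(t_0,\lambda)$ of the level line, this gives
\[
\theta_0'(S)=\kappa\cos\alpha+\frac{\dot J(t_1)}{J(t_1)}\sin\alpha
\le\kappa\cos\alpha+\kappa\cot\frac{\kappa(t_1-t_0)}2\,\sin\alpha=k\big(S,z(t_0,\lambda)\big).
\]
Now let $z(t_0,\lambda)$ tend to the other end of the level line. This end is different from $p(S)$, because the circle leaves $\Ob$ just after $p(S)$. We obtain $\theta_0'(S)\le k_+(S)$. Letting $\eps\to0$ gives $\theta_0'(s_0)\le k_+(s_0)$.

By continuity the inequality holds on the closure of the set of transversal parameters. Outside this closure $\theta_0-\tau$ is locally constant, and $\theta_0'=\tau'\le k_+$.
\end{proof}

\section{The algorithm and an example}\label{s-algo}

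\subsection{Iterated hypoelliptic diffusion}

Assume {\bf [T]}, and fix a time step $h>0$ and a bound $M>0$. The algorithm acts on measurable subsets of $\R^2\times\R$.

\medskip\noindent{\bf STEP 1: Initial filling.}
Choose a set $E^0$ that equals $\{\theta<\theta_f\}$ over the collar and satisfies $\{\theta<-M\}\subset E^0\subset\{\theta<M\}$ over $\Om$. No regularity is required.

\medskip\noindent{\bf STEP 2: Diffusion.}
Given $E^n$, compute $e^{h\Delta_H}\chi_{E^n}$. This is the bounded solution at time $h$ of the equation $\partial_t\phi=(X_1^2+\beta^2X_2^2)\phi$ with initial value $\chi_{E^n}$.

\medskip\noindent{\bf STEP 3: Concentration.}
Set $E^{n+1}=\{e^{h\Delta_H}\chi_{E^n}\ge1/2\}$ over $\Om$, and $E^{n+1}=E^0$ elsewhere. Then return to STEP 2.

\begin{Theorem}\label{t-algo}
Assume {\bf [T]} and let $0<\gamma<1/2$. There are $K,\omega,h_0>0$, depending only on $\Om,\Om',f,\beta,M,\gamma$, with the following property. For every $h\le h_0$, every $E^0$ as in STEP 1 and every $n\ge0$, we have over $\Om$
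\[
\{\theta<\theta_*-\rho_n\}\subset E^n\subset\{\theta<\theta_*+\rho_n\},\qquad\rho_n=K\big(e^{-\omega nh}+h^\gamma\big).
\]
\end{Theorem}

The proof bends the level sets of $C$ slightly and uses them as barriers. Where $\nabla_Hw\ne0$, set
\[
\M w=|\nabla_Hw|\,\dv_H\frac{\nabla_Hw}{|\nabla_Hw|} .
\]
We need the following consistency estimate, of the type used in \cite{Evans,CCS}. It is proved in Appendix \ref{s-app}.

\begin{Lemma}\label{l-step}
Let $w\in C^\infty(\R^3)$ have bounded derivatives of orders $1$ to $4$. Let $|\nabla_Hw(q)|\ge c_0>0$, $|\sigma|\le1$ and $0<\gamma<1/2$. Then, as $h\to0$,
\[
e^{h\Delta_H}\chi_{\{w\le w(q)+\sigma h\}}(q)=\frac12+\frac{\sigma-\M w(q)}{2\sqrt\pi\,|\nabla_Hw(q)|}\sqrt h+O\big(h^{1/2+\gamma}\big).
\]
The remainder depends only on $\beta,\gamma,c_0$ and the bounds on the derivatives.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{t-algo}]
Extend $C-\theta$ and $\xi$ to smooth functions on $\R^3$ that are periodic in $\theta$ and compactly supported in $z$. By \eqref{e-field} and \eqref{e-eta}, we have $\nabla_HC/|\nabla_HC|=\eta$ and $\M C=0$ on $\Ob\times\R$.

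\medskip\noindent\emph{Barriers.}
Let $Z=\beta V/\sqrt{\beta^2+\kappa^2}$ be the unit horizontal field along the rules. By \eqref{e-field}, $Z\xi$ has a positive lower bound on $\Ob\times\R$. On this set,
\[
\frac d{d\eps}\Big|_{\eps=0}\M\big(C+\eps e^{\Lambda\xi}\big)
=|\nabla_HC|\,\dv_H\frac{(Ze^{\Lambda\xi})\,Z}{|\nabla_HC|}
=e^{\Lambda\xi}\big(\Lambda^2(Z\xi)^2+O(\Lambda)\big).
\]
Fix $\Lambda$ so large that this is positive. Choose $B'>0$ so that $B'$ times this expression is at least $2$. Then choose $B$ so that $\psi=B-B'e^{\Lambda\xi}$ satisfies $1\le\psi\le B$ on $\R^3$. We use Taylor's formula, periodicity and the identity $\M(-w)=-\M w$. They give $\eps_0\in(0,1]$ such that
\begin{equation}\label{e-barrier}
\M(\pm C-\eps\psi)\ge\eps\quad\text{on }\Ob\times\R,\qquad0<\eps\le\eps_0,
\end{equation}
and such that the horizontal gradients of these functions are bounded away from zero there.

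\medskip\noindent\emph{One step.}
We claim that there is $K_1$ such that the following holds for small $h$. If $K_1h^\gamma\le\eps\le\eps_0$, $\lambda\ge0$ and $w=C-\eps\psi$, then
\begin{equation}\label{e-onestep}
E^n\subset\{w\le\lambda\}\text{ over }\Om\quad\Longrightarrow\quad
E^{n+1}\subset\{w\le\lambda-\eps h/2\}\text{ over }\Om .
\end{equation}

Consider the layer of points $z\notin\Om$ at distance at most $h^\gamma$ from $\Om$. Over it, $E^n=\{\theta<\theta_f\}$ and $C=\theta-\theta_f+O(h^\gamma)$. So if $K_1$ is large, the inclusion $E^n\subset\{w\le\lambda\}$ also holds over the layer.

The planar displacement of the diffusion in time $h$ has $j$-th moment $O(h^{j/2})$ for every $j$. It therefore exceeds $h^\gamma$ with probability $O(h)$. Let $q\in\Om\times\R$ satisfy $w(q)>\lambda-\eps h/2$. By Lemma \ref{l-step} and \eqref{e-barrier},
\[
e^{h\Delta_H}\chi_{E^n}(q)\le e^{h\Delta_H}\chi_{\{w\le w(q)+\eps h/2\}}(q)+O(h)
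\le\frac12-\frac{\eps\sqrt h}{K_2}+K_2h^{1/2+\gamma},
\]
with $K_2$ independent of $q,\eps,\lambda,n$ and $h$. If $K_1>K_2^2$, this is less than $1/2$. Hence $q\notin E^{n+1}$, which proves \eqref{e-onestep}.

\medskip\noindent\emph{Iteration.}
Take $h$ so small that $K_1h^\gamma\le\eps_0$. All inclusions below are over $\Om$. Initially $E^0\subset\{C-\eps_0\psi\le\lambda_0\}$ for some $\lambda_0\ge0$ depending on $M$. By \eqref{e-onestep},
\[
E^n\subset\big\{C-\eps_0\psi\le\max(\lambda_0-n\eps_0h/2,\,0)\big\}.
\]
So $E^{n_0}\subset\{C\le\eps_0\psi\}$ for some $n_0$ with $n_0h\le2\lambda_0/\eps_0+h$.

From then on we use \eqref{e-onestep} with $\lambda=0$. Since $\eps\psi-\eps h/2\le\eps(1-\frac h{2B})\psi$, induction gives
\[
E^{n_0+j}\subset\{C\le\eps_j\psi\},\qquad
\eps_j=\max\Big(\eps_0\big(1-\tfrac h{2B}\big)^j,\ K_1h^\gamma\Big).
\]
The function $C$ vanishes on the graph of $\theta_*$, and $\partial_\theta C$ has a positive lower bound. This yields the upper inclusion with $\omega=1/(2B)$. The steps $n\le n_0$ are covered by enlarging $K$.

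The complement of $E^n$ evolves by the same scheme, with a strict inequality in STEP 3. The same argument with $w=-C-\eps\psi$ gives the lower inclusion.
\end{proof}

\subsection{A family of images that crosses the threshold}

Let $\Om$ be the unit disc, with $p(s)=e^{is}$, and consider
\[
f(x,y)=y\,e^{-\mu x^2/2},\qquad\mu>0 .
\]
This image has no critical point. We have $\theta_f=\arctan(\mu xy)$ and $\theta_0(s)=\arctan(\frac\mu2\sin2s)$, so that $\max\theta_0'=\theta_0'(0)=\mu$.

For $\mu<1$, Theorems \ref{t-main} and \ref{t-algo} apply. For $\mu>1$, Theorem \ref{t-converse} excludes stable regular completions for every $\beta$. We now show that for small $\beta$ minimizers are not even graphs. We say that a filling $E$ has \emph{at least three sheets over $z$} if $\theta\mapsto\chi_E(z,\theta)$ has essential variation at least $3$.

\begin{Theorem}\label{t-example}
Let $\mu>1$. There are a disc $U\subset\Om$ and $\beta_0>0$ with the following property. If $\beta\le\beta_0$, every filling $E$ with $\Ar(E)\le\inf\Ar+\beta$ has at least three sheets over a subset of $U$ of measure at least $|U|/2$.
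\end{Theorem}

The dilation $z\mapsto\beta z$ turns this into a statement about weight $1$ and a hole of small radius $R=\beta$, with $\max\theta_0'=\mu/R$.

\begin{proof}
Use the coordinates $(t,r,\theta)$ defined by $z=e^{i\theta}(t+ir)$. They preserve volume, and $X_1=\partial_t$. Each pair $(r,\theta)$ with $|r|<1$ defines a chord of $\Om$, placed at height $\theta$. Give an end $z$ of this chord the label $1$ if $\theta<\theta_f(z)$, and the label $0$ otherwise. Let $m_0$ be the measure of the set of $(r,\theta)$ for which the two labels differ.

For any filling $E$, slicing shows that $|X_1\chi_E|(\Ob\times\R)$ is the integral in $(r,\theta)$ of the number of jumps of $\chi_E$ on the closed chord. For almost every chord, the values of $\chi_E$ just outside the ends are the labels.

\medskip\noindent\emph{An upper bound.}
Define a set $E^\sharp$ by giving each half of each chord the label of its end. On $\{t>0\}$, it is described by the condition $\theta<\theta_0(s)$, where $r=\sin(s-\theta)$ and $|s-\theta|<\pi/2$. In the $(r,\theta)$ plane, this region has a boundary of locally finite length. The same holds on $\{t<0\}$. So $E^\sharp$ has locally finite Euclidean perimeter, and it is a filling.

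It has one jump on almost every chord with different labels, and none on almost every other chord. Hence
\begin{equation}\label{e-upper}
\inf\Ar\le|X_1\chi_{E^\sharp}|(\Ob\times\R)+\beta\,|X_2\chi_{E^\sharp}|(\Ob\times\R)=m_0+K\beta,
\end{equation}
with $K$ independent of $\beta$.

\medskip\noindent\emph{A lower bound.}
Since $\mu>1$, there is a compact interval $T\subset(0,\pi/2)$ of positive length on which $\theta_0(s)>s$. The function $\theta_0$ is odd and $\pi$-periodic. So for $s\in T$, the diameter at height $s$ has both labels $1$, and the diameter at height $-s$ has both labels $0$. By continuity, there is $\rho>0$ such that the same is true for all chords at these heights with $|r|<\rho$.

Let $U=\{|z|<\rho\}$ and $E_s=\{z:(z,s)\in E\}$. On one of these chords, $\chi_E$ has at least two jumps unless it equals the common label almost everywhere. Each chord meets $U$ in length at most $2\rho$. Therefore
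\[
\Ar(E)\ge|X_1\chi_E|(\Ob\times\R)\ge m_0+\frac1\rho\int_T\big(|U\setminus E_s|+|U\cap E_{-s}|\big)\,ds .
\]
If $\Ar(E)\le\inf\Ar+\beta$, then by \eqref{e-upper} the last integral is at most $\rho(K+1)\beta$.

Discard a subset of $U$ of measure at most $\rho(K+1)\beta/|T|$. For each remaining $z\in U$, there is a set of $s\in T$ of positive measure with $(z,-s)\notin E$ and $(z,s)\in E$. As $\theta$ increases from $-\infty$ to $+\infty$, the function $\chi_E(z,\cdot)$ then takes the values $1,0,1,0$, each on a set of positive measure. For small $\beta$ the discarded set has measure at most $|U|/2$.
\end{proof}

\appendix
\section{Short-time diffusion of a smooth sublevel set}\label{s-app}

Here we prove Lemma \ref{l-step}. The diffusion with generator $\Delta_H$, started at $q$, solves $dq_t=\sqrt2\sum_iY_i(q_t)\circ dB^i_t$, where $(B^1,B^2)$ is a planar Brownian motion. We have to estimate the probability that $w(q_h)\le w(q)+\sigma h$.

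Apply It\^o's formula to $w$, and then to $Y_iw$, $Y_jY_iw$ and $\Delta_Hw$. With the Burkholder--Davis--Gundy inequality, this gives
\[
w(q_h)-w(q)=\sqrt2\sum_iY_iw\,B^i_h+2\sum_{i,j}Y_jY_iw\int_0^hB^j\,dB^i+h\,\Delta_Hw+h^{3/2}\mathcal R .
\]
The derivatives are evaluated at $q$, and all moments of $\mathcal R$ are bounded uniformly for $h\le1$.

Rotate the frame $Y_1,Y_2$ and the Brownian motion by the same constant angle, so that $Y_1w(q)=|\nabla_Hw(q)|$ and $Y_2w(q)=0$. Put $H_{ji}=Y_jY_iw(q)$ and $g=\sqrt2\,|\nabla_Hw(q)|$. Then $\M w(q)=H_{22}$.

Rescale by $N_s=h^{-1/2}B^1_{hs}$ and $T_s=h^{-1/2}B^2_{hs}$. Using $2\int_0^1N\,dN=N_1^2-1$ and the same identity for $T$, we find
\[
\frac{w(q_h)-w(q)-\sigma h}{\sqrt h}=gN_1+\sqrt h\,(Q-\sigma)+h\mathcal R,
\]
where
\[
Q=H_{11}N_1^2+H_{22}T_1^2+2H_{21}N_1T_1+2(H_{12}-H_{21})\int_0^1N\,dT .
\]
Write $N_s=sN_1+\widehat N_s$. The variable $N_1$, the bridge $\widehat N$ and the motion $T$ are independent. So $Q=Q_0+Q_1N_1+H_{11}N_1^2$, where $(Q_0,Q_1)$ is independent of $N_1$ and has bounded moments of all orders. Moreover
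\[
Q_0=H_{22}T_1^2+2(H_{12}-H_{21})\int_0^1\widehat N\,dT,\qquad\mathbb E\,Q_0=H_{22}=\M w(q).
\]

Define $\rho>0$ by $1-2\rho=\frac12+\gamma$. By Markov's inequality, outside an event of probability $O(h)$, the variables $|N_1|,|Q_0|,|Q_1|,|\mathcal R|$ are all at most $h^{-\rho}$. When these bounds hold, the condition $w(q_h)\le w(q)+\sigma h$ reads
\[
\big(g+O(h^{1/2-\rho})\big)N_1\le\sqrt h\,(\sigma-Q_0)+O(h^{1-\rho}).
\]
Up to an error $O(h)$, its probability therefore lies between the probabilities of the two events
\[
N_1\le\sqrt h\,(\sigma-Q_0)/g\pm Kh^{1-2\rho},
\]
where $K$ is a deterministic constant. We condition on $Q_0$ and use $\mathbb P(N_1\le x)=\frac12+x/\sqrt{2\pi}+O(x^2)$. Both probabilities equal
\[
\frac12+\frac{\sqrt h\,(\sigma-\mathbb E\,Q_0)}{g\sqrt{2\pi}}+O\big(h^{1/2+\gamma}\big).
\]
Since $g\sqrt{2\pi}=2\sqrt\pi\,|\nabla_Hw(q)|$, this is the formula of the lemma.\qed

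\end{document}
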